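# Batch Duality Gaps Validate All Solutions at Once: Dimension-Free Cancellation for Gaussian and Asymptotically Gaussian Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split the data of a stochastic program with a known feasible set into $b\ge2$ batches, and let $\psi(x)$ be the largest of the $b$ sample optimality gaps of a point $x$. We show that a universal multiple of $\psi$ bounds the true optimality gap at all feasible points simultaneously, including points computed from the same data. If the batch objectives are independent, identically distributed, unbiased and Gaussian, then $5\psi$ fails with probability at most $2^{-\lfloor b/2\rfloor}$, and $64b\,\psi$ fails with probability at most $2^{1-b}$. The second level is optimal among bounds that vanish when $\psi$ does. Neither statement depends on the dimension, covariance or curvature, or on uniqueness of the solution. Both hold asymptotically under a uniform central limit theorem for the standardized errors. For sample averages of bounded costs, the first holds in finite samples with a slightly larger failure probability and an additive term of order $1/m$, where $m$ is the batch size, up to logarithmic factors in $m$ and a covering number. We also derive a stopping rule with an asymptotic guarantee on the returned solution.

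**Keywords.** solution validation; cancellation; batching; duality gap; data reuse; stopping rule.

## 1. Introduction

An algorithm has been run on a dataset and reports a small duality gap. This certifies its output for the sampled problem. The user cares about the true problem, where the output may be much worse, since the algorithm has had every opportunity to fit the noise. The usual remedy is to collect new data and validate the output on those.

We show that the original data can suffice. In Gaussian models, a point that is nearly optimal on each of a few batches is, with high probability, nearly optimal for the true problem. This holds however the point was found and however large the feasible set is.

**1.1. Perspective.** Batch optimality gaps go back to Mak, Morton and Wood [18]. Bayraksan and Morton [3] reduced the number of replications, and Lam and Qian [17] replaced batching by bagging. These methods evaluate the candidate on data independent of it, as do the sequential procedures in [4, 5]. Higle and Sen [13] proposed in-sample bootstrap tests for two-stage linear programs. Nonasymptotic bounds such as [11] use known problem constants. Recent stopping rules treat stochastic gradient trajectories [1] and estimators with a functional limit [6].

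Our starting point is the paper of Chu, Hunter and Pasupathy [9]. They propose to turn the duality-gap stopping criterion of deterministic optimization into a statistical one by *cancellation* [10, 19], in which a functional of a few large batches absorbs the unknown scale. Their gap bound concerns a fixed primal-dual pair. They also bound a stopping time by $O(\varepsilon^{-2})$, and they observe that this result does not control the quality of the stopped solution.

**1.2. Data reuse and cancellation.** To cover an arbitrary data-dependent point, one must cancel the complexity of the feasible set as well as the variance. Local Rademacher complexities [2, 15] estimate this complexity for bounded losses. They require maximizing sign-randomized objectives, which are generally nonconvex even for convex programs. Wild refitting [14, 22] bounds the excess risk of regression procedures by refitting on perturbed responses. Our bound uses only the original program, solved on disjoint batches.

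The level $2^{1-b}$ is familiar as the probability that the range of $b$ median-unbiased estimates misses a scalar, as in the HulC of Kuchibhotla, Balakrishnan and Wasserman [16]. That argument does not extend directly, because the convex hull of $b$ points has no interior in dimension $b$ or more. Related dimension-free guarantees are the sample-splitting confidence sets of Takatsu and Kuchibhotla [20], and the test of Gutmann and Maymin [12] that the selected one among independent populations is the best. We know of no earlier simultaneous gap bound built from batch gaps and universal constants alone.

**1.3. Paper organization.** Section 2 sets up the problem and Section 3 summarizes the results. Section 4 collects notation, assumptions and two cited tools. Section 5 contains the theorems and proofs, Section 6 gives examples, and Section 7 concludes.

## 2. Problem setting

**2.1. The true problem.** We minimize a real-valued function $f_0$ over a known set $\mathcal X$. The minimum $p^*$ is attained at a point $x^*$, which need not be unique. The optimality gap is
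$$\gamma(x):=f_0(x)-p^*.$$
Convexity is not assumed.

**2.2. The batch primal and dual problems.** The data form $b\ge2$ disjoint batches of size $m$, and batch $j$ gives an estimator $F_j$ of $f_0$. It may be a sample mean or another statistical functional. Define
$$\Gamma_j(x):=F_j(x)-\inf_{\mathcal X}F_j,\qquad \psi(x):=\max_{j\le b}\Gamma_j(x).$$
The functional $\psi$ is positively homogeneous in $(F_1,\dots,F_b)$ and is unchanged when constants are added to them.

The batch problems need not be solved exactly. If $\mathcal X=\{x\in\mathcal D:f_i(x)\le0,\ i=1,\dots,r\}$, let $G_j(y):=\inf_{\mathcal D}\{F_j+\sum_iy_if_i\}$. Weak duality gives
$$\psi(x)\le\max_{j\le b}\{F_j(x)-G_j(y^j)\}\qquad\text{for all }y^1,\dots,y^b\ge0.$$
Every coverage statement below therefore holds for these duality gaps too, simultaneously over all multipliers.

## 3. Summary of main results and contributions

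We study the event that $c\psi$ fails to bound the gap somewhere:
$$\mathcal M_c:=\{\gamma(x)>c\,\psi(x)\text{ for some }x\in\mathcal X\}.$$
Our main result, Theorem 5.1, states that independent and identically distributed (iid) unbiased Gaussian batch objectives satisfy
$$\mathrm P(\mathcal M_5)\le2^{-\lfloor b/2\rfloor},\qquad \mathrm P(\mathcal M_{64b})\le2^{1-b}.\tag{3.1}$$
With ten batches, for example, five times the largest batch gap covers every point with probability at least $31/32$.

The second inequality identifies the best attainable level. For a point fixed in advance, $\Gamma_j(x)\ge F_j(x)-F_j(x^*)$, and the right side is symmetric about $\gamma(x)$. Hence $\mathrm P(\gamma(x)>\psi(x))\le2^{-b}$. The price of choosing $x$ after seeing the data is thus a multiplier and one extra batch, in every dimension.

Three further results go beyond the Gaussian model.

1. Theorem 5.2 proves (3.1) asymptotically under a standardized uniform central limit theorem (CLT). Corollary 5.1 needs only an ordinary uniform CLT, at the cost of an arbitrarily small multiple of $m^{-1/2}$.
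2. Theorem 5.3 gives a finite-sample bound for iid data and bounded costs.
3. Theorem 5.4 gives a stopping rule for iid data under the standardized CLT. For small $\varepsilon$, it returns a point that is not $\varepsilon$-optimal with probability at most a prescribed $\alpha$. Its sample size adapts to the problem. In the strongly convex case of Example 6.3 it is $O_p(\varepsilon^{-1}(\log\log\varepsilon^{-1})^2)$.

## 4. Preliminaries

**4.1. Notation and terminology.** Lebesgue measure on the circle $\mathbb R/2\pi\mathbb Z$ is denoted $|\cdot|$. Constants $C$ may change from line to line.

A *drift* is a function $h:\mathcal X\to[0,\infty)$ with $h(x^*)=0$. For $z:\mathcal X\to\mathbb R$ with $z(x^*)=0$, put
$$V(z):=\sup_x\{z(x)-h(x)\}\ge0,\qquad R(x,z):=V(z)-z(x)+h(x)\ge0.$$
The error of batch $j$ is
$$Z_j(x):=\gamma(x)-F_j(x)+F_j(x^*).$$
With $h=\gamma$, we have
$$R(x,Z_j)=\Gamma_j(x),\qquad \gamma(x)\le\Gamma_j(x)+Z_j(x).\tag{4.1}$$

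**Definition 4.1.** Let $\delta\in(0,1)$ and $\eta\in[0,1)$. Functions $z,z'$ with finite $V$ are *$(\delta,\eta)$-linked* if some $x$, called a *witness*, satisfies
$$R(x,z)+R(x,z')<\delta h(x)+\eta\,(V(z)+V(z')).$$
Equivalently,
$$z(x)+z'(x)-(2-\delta)h(x)>(1-\eta)(V(z)+V(z')).\tag{4.2}$$

On $\mathcal M_c$ with $c>2$, every two batch errors are $(2/c,0)$-linked. The parameter $\eta$ is needed only for non-Gaussian data.

**4.2. Standing assumptions.** We assume that $\mathcal X$ is countable, or that it is a separable metric space on which $f_0$ and the $F_j$ are continuous. In the second case the failure events are unchanged on passing to a countable dense subset containing $x^*$. The proofs therefore take $\mathcal X$ to be countable.

The next assumption is used only where it is invoked.

**Assumption 4.1** (Standardized uniform CLT). There is a function $\sigma:\mathcal X\to[0,\infty)$ with the following properties.

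(a) $Z_j(x)=0$ almost surely whenever $\sigma(x)=0$.

(b) As $m\to\infty$, the processes $(\sqrt m\,Z_j/\sigma)_{j\le b}$ converge weakly in $\ell^\infty(\{\sigma>0\})^b$ to iid tight centered Gaussian processes $(W_j)_{j\le b}$ with unit variances.

This is a condition on the errors alone. It places no growth or smoothness condition on $f_0$, and $\sigma$ need not be known.

**4.3. Two cited results.**

**(F1)** [7, Theorem 2.1]. Let $W$ be an almost surely bounded centered Gaussian process with unit variances on a nonempty countable set. Then $\mathrm P(|\sup W|\le\rho)\le4\rho(1+\mathrm E\sup W)$ for all $\rho>0$.

**(F2)** [8]. Let $X_1,\dots,X_m$ be iid centered vectors in $\mathbb R^p$, with $m,p\ge2$. Suppose their coordinates have variances in $[1,2]$ and are bounded in absolute value by $\Lambda\ge1$. Then $m^{-1/2}\sum_iX_i$ and the centered Gaussian vector with the same covariance assign to each closed rectangle probabilities that differ by at most $C(\Lambda^2\log^5(pm)/m)^{1/4}$. The constant $C$ is absolute.

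## 5. Main results

**5.1. Simultaneous cancellation theorem.** The law of $\sup_x\gamma(x)/\psi(x)$ depends on the problem. The following theorem shows that it nevertheless has critical values that do not. It also shows that the level $2^{1-b}$ cannot be lowered and that a multiplier greater than one is necessary.

**Theorem 5.1** (Simultaneous cancellation). *Let $F_1,\dots,F_b$, $b\ge2$, be iid Gaussian processes with mean $f_0$ and arbitrary covariance.*

1. *$\mathrm P(\mathcal M_5)\le2^{-\lfloor b/2\rfloor}$.*
2. *$\mathrm P(\mathcal M_{64b})\le2^{1-b}$.*
3. *Let $U$ be any data-dependent bound such that $U(x)=0$ whenever $\psi(x)=0$. Over one-dimensional convex Gaussian problems, the supremum of $\mathrm P(\gamma(x)>U(x)\text{ for some }x)$ is at least $2^{1-b}$.*
4. *If $0<c<\sqrt b/(\sqrt b-1)$, then the supremum of $\mathrm P(\mathcal M_c)$ over convex Gaussian problems is $1$.*

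The proof uses the classical fact that rotating two iid centered Gaussian processes preserves their joint law. This reduces a problem of any dimension to a deterministic problem on a circle, which we solve by a discrete form of Sturm comparison.

**Lemma 5.1** (Circle lemma). *Let $\mathcal X$ be finite, let $h$ be a drift, and let $z,z'$ vanish at $x^*$. Put $z_\varphi:=z\cos\varphi+z'\sin\varphi$ and*
$$B:=\{\varphi: z_\varphi\text{ and }z_{\varphi+\pi/2}\text{ are }(\delta,\eta)\text{-linked}\}.$$
*Let $B_2$ be the set of $\varphi$ for which both $\varphi$ and $\varphi-\pi/2$ lie in $B$, and let $B_0$ be the set for which neither does. With $C$ depending only on $\delta$:*

*(a) if $\delta=0.41$, then $|B|\le\pi+C\eta$;*

*(b) if $\delta\le1/60$, then $|B_2|\le22\,\delta\,|B_0|+C\eta$.*

*Proof.* By enlarging $C$, we may assume that $\eta$ is small in terms of $\delta$. Write $v(\varphi):=V(z_\varphi)\ge0$. We call $\varphi\in B$ a *chord*, with endpoints $\varphi$ and $\varphi+\pi/2$. Fix a witness for each chord and let $h_\varphi$ be its drift.

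*Step 1: two inequalities.* Let
$$\mu(s):=\cos s+\sin s-1-\delta\max(\cos s,\sin s),\qquad s\in[0,\pi/2].$$
This function is symmetric about $\pi/4$, increasing on $[0,\pi/4]$, and at least $-\delta$.

Evaluate $z_{\varphi+s}=z_\varphi\cos s+z_{\varphi+\pi/2}\sin s$ at the witness of a chord $\varphi$. Definition 4.1 gives
$$v(\varphi+s)>(\cos s-\eta)\,v(\varphi)+(\sin s-\eta)\,v(\varphi+\tfrac\pi2)+\mu(s)h_\varphi.\tag{5.1}$$

Now suppose $0\in B_2$, $-s\in B$ and $\eta\le\min(\cos s,\sin s)$. Apply (5.1) to the chord $-s$ to bound $v(0)$ from below. In the result, bound $v(-s)$ using the chord $-\pi/2$, and bound $v(\pi/2-s)$ using the chord $0$. Since $1-(\cos s-\eta)^2-(\sin s-\eta)^2\le3\eta$, we obtain
$$\begin{aligned}&(\cos s-\eta)(\sin s-\eta)\big[v(-\tfrac\pi2)+v(\tfrac\pi2)\big]\\&\qquad+\mu(s)\big[h_{-s}+(\cos s-\eta)h_{-\pi/2}+(\sin s-\eta)h_0\big]<3\eta\,v(0).\end{aligned}\tag{5.2}$$

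*Step 2: few points of $B_2$ lie deep inside a chord.* Put $s_0:=\pi/6$ in case (a) and $s_0:=1.1\delta$ in case (b). In case (a), $\mu(s_0)>0.01$. In case (b), $\mu(s_0)\ge0.1\delta-0.61\delta^2-0.23\delta^3>0$. Define
$$D:=\{\varphi\in B_2:\varphi-s\in B\text{ for some }s\in[s_0,\tfrac\pi2-s_0]\}.$$
We claim that $|D|\le C\eta$. By (5.2), every $\varphi\in D$ satisfies $\eta v(\varphi)>0$ and
$$v(\varphi-\tfrac\pi2)+v(\varphi+\tfrac\pi2)+h_\varphi\le C\eta\,v(\varphi).$$
Take two points of $D$. After a rotation they are $0$ and $\varphi$, with $v(\varphi)\le v(0)$. The witness $x$ of the chord $0$ satisfies
$$z_0(x)\ge v(0)-\eta\big(v(0)+v(\tfrac\pi2)\big)\ge v(0)/2.$$
For $\theta\in\{0,\varphi\}$, the identity $z_{\theta-\pi/2}=-z_{\theta+\pi/2}$ gives
$$|z_{\theta+\pi/2}(x)|\le h_0+\max_\pm v(\theta\pm\tfrac\pi2)\le C\eta\,v(0).$$
Since $z_{\varphi+\pi/2}=z_{\pi/2}\cos\varphi-z_0\sin\varphi$, it follows that $|\sin\varphi|\le C\eta$. Any two points of $D$ therefore agree modulo $\pi$ to within $C\eta$, which proves the claim.

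*Step 3: proof of (a).* Identify an orbit $\varphi+\frac\pi6\mathbb Z$ that avoids $D$ with $\mathbb Z/12\mathbb Z$. If $k$ and $k+3$ are chords, then $k+1$ and $k+2$ are not. The cyclic spacings $g$ between consecutive chords thus contain none of the patterns $(1,2)$, $(2,1)$, $(1,1,1)$.

Group each maximal run of 1's with the next spacing, which is at least 3. The sum of $2-g$ over such a block is at most $0$, except for the block $(1,1,3)$, where it is $1$. Every other spacing has $2-g\le0$.

Seven or more chords would give $\sum(2-g)\ge2$, and hence two blocks $(1,1,3)$. The remaining spacings would sum to 2, so one of these blocks would be preceded by a 1 or a 2. Both are forbidden. The orbit therefore contains at most six chords, and integrating over orbits gives $|B|\le\pi+6|D|$.

*Step 4: an upper bound on $|B_2|$ in case (b).* We may assume that $B_2\setminus D$ is nonempty. Let
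$$t^*:=\sup\{\min(s,\tfrac\pi2-s):\varphi\in B_2\setminus D,\ s\in[0,\tfrac\pi2],\ \varphi-s\in B\}\le1.1\delta.$$
No two points of $B_2\setminus D$ are at a distance in $(t^*,\pi/2-t^*)$. An open arc of length $\pi/2-t^*$ therefore meets this set in measure at most $t^*$. Averaging over such arcs gives
$$|B_2\setminus D|\le\frac{2\pi t^*}{\pi/2-t^*}\le4.05\,t^*.\tag{5.3}$$
If $t^*\le10^4\eta$, we are done. Otherwise it suffices to prove that $|B_0|\ge0.19\,t^*/\delta$.

*Step 5: a witness with large drift or value.* Choose $t\in(10^4\eta,t^*]$ that is attained in the definition of $t^*$. After a rotation and possibly a reflection, $0\in B_2\setminus D$ and $-t\in B$. Put $H_-:=h_{-\pi/2}$ and $H_+:=\max\{h_{-t},h_0,v(0)\}$. By (5.2) with $s=t$,
$$0.99\,t\,\big[v(-\tfrac\pi2)+v(\tfrac\pi2)\big]<1.02\,\delta\,(H_-+H_+).$$
So $t\,v(\pm\pi/2)<1.05\,\delta H_\pm$ for one of the two signs. If it is the negative sign, reflect the circle, which turns the chord $-\pi/2$ into the chord $0$. In either case, writing $y:=v(\pi/2)$, we obtain a number $H\ge h_0$ such that
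$$ty<1.05\,\delta H.\tag{5.4}$$
Moreover, either $H\in\{h_0,v(0)\}$, or $-t\in B$ and $H=h_{-t}$. Note that $\eta y$ and $\eta H$ are both at most $10^{-5}H$.

We claim that
$$v(s)\ge y\sin s+0.32H\qquad\text{for }s\in[\pi/6,\pi/3].\tag{5.5}$$
We have $\mu\ge0.34$ on $[\pi/6,\pi/3+t]$. If $H\in\{h_0,v(0)\}$, then (5.5) follows from (5.1) for the chord $0$. In the remaining case, the chord $0$ gives $v(\pi/2-t)\ge(\cos t-\eta)y-\delta H$. The chord $-t$ then gives
$$v(s)\ge y\sin(s+t)\cos t-2\eta y+(0.34-\delta)H.$$
Since $\sin(s+t)\cos t\ge\sin s$, this proves (5.5).

*Step 6: a lower bound on $|B_0|$.* Let $T_0:=0.21\,t/\delta\le0.231$. Suppose that $s\in B$ and $\pi/2-T\in B$ for some $s\in[\pi/6,\pi/3]$ and $T\in(t^*,T_0)$. Applying (5.1) to the chords $0$, $\pi/2-T$ and $s$ gives, respectively,
$$\begin{aligned}v(\tfrac\pi2-T)&\ge(\cos T-\eta)y-\delta H,\\ v(s+\tfrac\pi2)&\ge(\cos(s+T)-\eta)\,v(\tfrac\pi2-T),\\ y&\ge(\sin s-\eta)\,v(s)+(\cos s-\eta)\,v(s+\tfrac\pi2).\end{aligned}$$
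All discarded terms are nonnegative, because $\sin T\ge\eta$, $\mu(s+T)>0$ and $\mu(s)>0$. Combine these inequalities with (5.5) and the identity $\cos s-\cos(s+T)\cos T=\sin(s+T)\sin T$. The result is
$$y\cos s\,\sin(s+T)\sin T\ge(0.16-\delta)H-4\eta y-\eta H\ge0.143H.$$
But $\cos s\,\sin(s+T)\le(1+T)/2$, so by (5.4) the left side is at most $0.136H$. As $H>0$, this is a contradiction.

Two possibilities remain.

- The interval $[\pi/6,\pi/3]$ contains no chord. Since $0\notin D$, it then lies in $B_0$.
- No $\pi/2-T$ with $T\in(t^*,T_0)$ is a chord. The definition of $t^*$ gives $-T\notin B$ as well, so these points $\pi/2-T$ lie in $B_0$.

Either way, $|B_0|\ge T_0-t^*$. Letting $t$ approach $t^*$ gives $|B_0|\ge0.19\,t^*/\delta$. Together with (5.3) and Step 2, this proves (b). □

The next lemma passes from pairs of batches to any number of them.

**Lemma 5.2.** *Let $h$ be a drift, and let $Y_1,\dots,Y_b$ be iid centered Gaussian processes that vanish at $x^*$.*

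*(a) $Y_1$ and $Y_2$ are $(0.41,\eta)$-linked with probability at most $1/2+C\eta$, where $C$ is absolute.*

*(b) If $b\ge3$ and $\delta=1/(32(b-1))$, then all pairs are $(\delta,\eta)$-linked with probability at most $2^{1-b}+C_b\eta$, where $C_b$ depends only on $b$.*

*Proof.* By (4.2), a link survives restriction to any subset containing $x^*$ and its witness. By Fatou's lemma, we may therefore take $\mathcal X$ finite.

Apply Lemma 5.1 with $(z,z')=(Y_1,Y_2)$. For each $\varphi$, the pair $(z_\varphi,z_{\varphi+\pi/2})$ has the law of $(Y_1,Y_2)$. The probability in (a) thus equals $\mathrm E|B|/2\pi$, which proves (a).

For (b), let $e_2(z)$ be the probability that $z$ is linked to both $Y_2$ and $-Y_2$. Let $e_0(z)$ be the probability that it is linked to neither. By symmetry, $z$ is linked to $Y_2$ with probability $(1+u(z))/2$, where $u:=e_2-e_0$. Rotation invariance gives $\mathrm Ee_i(Y_1)=\mathrm E|B_i|/2\pi$ for $i=0,2$. Put $\lambda:=(b-1)/\log2$. Since $22\delta\lambda<1$, Lemma 5.1(b) yields
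$$\lambda\,\mathrm Ee_2(Y_1)-\mathrm Ee_0(Y_1)\le C_b\eta.\tag{5.6}$$

Write the probability that $Y_1,\dots,Y_k$ are pairwise linked as $2^{1-k}q_k$, with $q_1=1$. Given $Y_1$, this event requires each of $Y_2,\dots,Y_k$ to be linked to $Y_1$. It also requires them to be linked to one another. Hence, for $2\le k\le b$,
$$q_k\le\max(1,q_{k-1})\;\mathrm E\min\{(1+u(Y_1))^{k-1},2\}.$$
If $u\ge0$, the minimum is at most $\min(2^{\lambda u},2)\le1+\lambda u$. If $u<0$, it is at most $1+u$. Since $\lambda\ge1$, both bounds are at most $1+\lambda e_2-e_0$. By (5.6),
$$q_k\le\max(1,q_{k-1})(1+C_b\eta),$$
and (b) follows by induction. □

*Proof of Theorem 5.1.* On $\mathcal M_5$, each of $\lfloor b/2\rfloor$ disjoint pairs of errors is $(0.41,0)$-linked. These pairs are independent, so Lemma 5.2(a) gives Part 1. Part 2 follows from Part 1 when $b=2$, and from Lemma 5.2(b) with $\eta=0$ when $b\ge3$.

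For Part 3, take $\mathcal X=[-1,1]$ and $F_j(x)=\tau|x|-\zeta_jx$, with $\tau>0$ and standard normal $\zeta_j$. If every $\zeta_j>\tau$, then $\psi(1)=0<\gamma(1)$. The same happens at $x=-1$ if every $\zeta_j<-\tau$. The total probability of these two events tends to $2^{1-b}$ as $\tau\downarrow0$.

For Part 4, let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $F_j(x)=\|x\|-d^{-1/2}\langle\zeta_j,x\rangle$, with standard Gaussian $\zeta_j$. Let $x$ be the unit vector in the direction of $\sum_j\zeta_j$, so that $\gamma(x)=1$. As $d\to\infty$, the law of large numbers gives $\inf F_j\to0$ and $F_j(x)\to1-b^{-1/2}$ in probability. Hence $c\psi(x)\to c(1-b^{-1/2})<1$. □

**5.2. Confidence interval construction.** Theorem 5.1 suggests the intervals $[0,c\psi(x)]$. The continuous mapping theorem cannot justify them, because $\gamma$ and $\psi$ may both vanish at unknown rates. The parameter $\eta$ lets us avoid identifying those rates.

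**Theorem 5.2** (Asymptotic coverage). *Under Assumption 4.1,*
$$\limsup_{m\to\infty}\mathrm P(\mathcal M_5)\le2^{-\lfloor b/2\rfloor},\qquad\limsup_{m\to\infty}\mathrm P(\mathcal M_{64b})\le2^{1-b}.$$
*The objective $f_0$ may depend on $m$, provided $x^*$ remains a minimizer.*

*Proof.* Let $(c,\delta)$ be $(5,0.41)$ or, for $b\ge3$, $(64b,1/(32(b-1)))$. Fix $\eta\in(0,\delta-2/c)$ and $\epsilon>0$. Use the drift $h=\sqrt m\,\gamma$.

Let $A_m$ be the set of $(w_j)_{j\le b}$ for which some $x$ satisfies $R(x,\sigma w_j)<h(x)/c$ for all $j$. Then $\mathcal M_c=\{(\sqrt mZ_j/\sigma)_j\in A_m\}$. Weak convergence to a tight limit implies convergence in the bounded Lipschitz metric [21, Section 1.12]. Hence
$$\mathrm P(\mathcal M_c)\le\mathrm P\big(\operatorname{dist}((W_j)_j,A_m)<\epsilon\big)+o(1).$$

Put $Y_j:=\sigma W_j$, and let $V',R'$ correspond to the drift $h':=h+\epsilon\sigma$. On the event on the right, take $(w_j)\in A_m$ within $\epsilon$ of $(W_j)$, with associated point $x$. Then $V'(Y_j)\le V(\sigma w_j)$, and so
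$$R'(x,Y_j)<h'(x)/c+2\epsilon\sigma(x)\qquad\text{for all }j.\tag{5.7}$$

Let $\rho:=4\epsilon/\eta$. If $h'(x)+V'(Y_i)+V'(Y_j)\ge\rho\sigma(x)$ for all $i\ne j$, then (5.7) shows that all pairs are $(\delta,\eta)$-linked for the drift $h'$. Lemma 5.2 bounds the probability of this by the claimed level plus $C_b\eta$.

Otherwise, choose a violating pair, ordered so that $V'(Y_j)\le V'(Y_i)$. The set
$$S_i:=\{x':h'(x')+V'(Y_i)<\rho\sigma(x')\}$$
contains $x$ and depends only on $Y_i$. Every $x'\in S_i$ satisfies $Y_j(x')\le V'(Y_j)+h'(x')<\rho\sigma(x')$. On the other hand, (5.7) gives $Y_j(x)\ge-2\epsilon\sigma(x)$. Therefore $|\sup_{S_i}W_j|\le\rho$. Conditioning on $Y_i$, applying (F1) and summing over pairs bounds the probability of this case by $4b^2\rho(1+\mathrm E\sup W_1)$.

Now let $m\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. □

An ordinary uniform CLT, of the kind used in [9], suffices if a small tolerance is allowed.

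**Corollary 5.1.** *Suppose $(\sqrt mZ_j)_{j\le b}$ converges weakly in $\ell^\infty(\mathcal X)^b$ to iid tight centered Gaussian processes $(Y_j)_{j\le b}$. For every $\kappa>0$, the conclusions of Theorem 5.2 hold with $c\psi+\kappa m^{-1/2}$ in place of $c\psi$.*

*Proof.* Let $\sigma^2(x):=\operatorname{Var}Y_1(x)$ and $r>0$. Assumption 4.1 holds on $\{\sigma\ge r\}\cup\{x^*\}$, and restricting to this set can only decrease the batch gaps. By (4.1), a failure at any other point requires $\sup_{\sigma<r}\sqrt mZ_1\ge\kappa$. The upper limit of the probability of this event is at most $\mathrm P(\sup_{\sigma<r}Y_1\ge\kappa)$. This tends to zero with $r$, because $Y_1(x^*)=0$ and a tight Gaussian process has uniformly continuous paths in its intrinsic semimetric [21, Section 1.5]. □

**5.3. A finite-sample bound.** Without Assumption 4.1, some additive term is necessary. For the cost $(\xi-x)^+$ on $[0,1]$ with uniform $\xi$, the largest observation has $\psi=0$ and $\gamma>0$. For bounded costs, the term can be far smaller than the usual uniform deviation of order $m^{-1/2}$.

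**Theorem 5.3** (Finite-sample coverage). *Let $f_0(x)=\mathrm EF(x,\xi)$ with $0\le F\le M$. Let the $F_j$ be averages over disjoint batches of $m\ge3$ iid observations. Suppose there are $N$ feasible points such that each $x\in\mathcal X$ has one of them, $x'$, with $\sup_\xi|F(x,\xi)-F(x',\xi)|\le M/m$. For each $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that*
$$\mathrm P\Big(\gamma(x)>5\psi(x)+C_\epsilon M\,\frac{\log^3(Nm)\log^4m}{m}\ \text{ for some }x\Big)\le\big(\tfrac12+\epsilon\big)^{\lfloor b/2\rfloor}.$$

*Proof.* By independence of disjoint pairs and by scaling, take $b=2$ and $M=1$. Passing to the $N$ points decreases $\gamma$ by at most $2/m$ and increases $\psi$ by at most $1/m$. We may therefore assume that $\mathcal X$ consists of these points.

Let $L:=\log(Nm)$ and $\sigma^2(x):=\operatorname{Var}(F(x,\xi)-F(x^*,\xi))$. Set $\sigma_0:=aL^{5/2}m^{-1/2}\log^4m$, where $a=a(\epsilon)$ is chosen below. By Bernstein's inequality and a union bound, there is a number
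$$\tau\in[1/m,\ C_\epsilon L^3m^{-1}\log^4m]$$
such that $\max_{\sigma\le\sigma_0}Z_1\le\tau$ with probability at least $1-\epsilon/3$. On that event, (4.1) gives $\gamma\le\psi+\tau$ on $\{\sigma\le\sigma_0\}$.

Now restrict the problem to $\{\sigma>\sigma_0\}\cup\{x^*\}$. We may assume $\sigma_0<1$, since otherwise only $x^*$ remains. Put $V_j:=V(Z_j)\in[0,1]$ and $A:=\max_x\{Z_1(x)+Z_2(x)-\frac85\gamma(x)\}$. If $\gamma(x)>5\psi(x)+5\tau$ at one of these points, then $A>V_1+V_2+2\tau$.

Choose $\eta=\eta(\epsilon)\in(0,1)$ so that the bound in Lemma 5.2(a) is at most $1/2+\epsilon/3$. Form the grid $\tau(1+\eta)^k$, $k\ge0$, ending at its first point $\bar t\ge1$. It has $K\le C\eta^{-1}\log m$ points. Let $\bar v$ denote $v\in[0,\bar t]$ rounded up to the grid. Since $v\le\bar v\le(1+\eta)v+\tau$, a failure implies the event
$$\mathcal A:=\{V_1,V_2\le\bar t,\ (1+\eta)A>\bar V_1+\bar V_2\}.$$
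For Gaussian errors with the same covariance, $\mathcal A$ implies (4.2) with $\delta=0.41$. Its Gaussian probability is therefore at most $1/2+\epsilon/3$.

Splitting according to the values of $\bar V_1,\bar V_2$ expresses $\mathrm P(\mathcal A)$ as a signed sum of at most $8K^2$ values of the distribution function of $(V_1,V_2,A)$. Each value is a rectangle probability for the vector
$$\sqrt m\,\big(Z_1(x),\,Z_2(x),\,Z_1(x)+Z_2(x)\big)/\sigma(x),\qquad\sigma(x)>\sigma_0.$$
After pairing the observations of the two batches, (F2) applies with $p\le3N$ and $\Lambda=4/\sigma_0$. The total Gaussian approximation error is at most
$$CK^2\Big(\frac{L^5}{\sigma_0^2m}\Big)^{1/4}\le C\eta^{-2}a^{-1/2}.$$
Choosing $a$ to make this at most $\epsilon/3$ completes the proof. □

**5.4. Stopping theorem.** Simultaneous coverage lets an algorithm test any number of iterates on one sample at no statistical cost. Only changes of the sample size must be accounted for.

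Fix $\alpha,\varepsilon\in(0,1)$. At stage $k=1,2,\dots$, divide the first $b_km_k$ observations into $b_k$ batches of size $m_k$, where
$$b_k:=2\big\lceil\log_{5/3}(2k^2/\alpha)\big\rceil,\qquad m_k:=2^k\lceil\log\varepsilon^{-1}\rceil.$$
The algorithm may test any feasible points. It stops and returns $x$ as soon as $5\psi(x)\le\varepsilon$. Let $N_\varepsilon$ be the number of observations used.

Define $\beta(m):=\mathrm E\,\Gamma_1(x^*)$. For sample means, this is the bias $p^*-\mathrm E\inf F_1$ of the sample optimal value. The rule does not use $\beta$.

**Theorem 5.4** (Stopping). *Consider a fixed problem with iid observations that satisfies Assumption 4.1.*

1. *For all sufficiently small $\varepsilon$ and every algorithm, the probability of returning a point with $\gamma(x)>\varepsilon$ is at most $\alpha$.*
2. *Suppose that a minimizer of $\sum_jF_j$ is tested at each stage, and that $\beta(m)=O(m^{-\nu})$ for some $\nu>0$. Then, as $\varepsilon\to0$,*
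$$N_\varepsilon=O_p\big(\varepsilon^{-1/\nu}(\log\log\varepsilon^{-1})^{1+1/\nu}\big).$$

*Proof.* By Theorem 5.2, there is $m_0$ such that two batches of size $m\ge m_0$ have $\mathrm P(\mathcal M_5)\le3/5$. If $m_1\ge m_0$, independence of disjoint pairs bounds $\mathrm P(\mathcal M_5)$ at stage $k$ by $(3/5)^{b_k/2}\le\alpha/(2k^2)$. Summing over $k$ proves Part 1.

For Part 2, a minimizer $\hat x$ of $\sum_jF_j$ satisfies
$$\psi(\hat x)\le\sum_j\Gamma_j(\hat x)\le\sum_j\Gamma_j(x^*).$$
By Markov's inequality, the rule continues past stage $k$ with probability at most $5b_k\beta(m_k)/\varepsilon$.

Let $\ell:=\log\log\varepsilon^{-1}$, fix $A\ge1$, and take the first $k$ with $m_k\ge(A\ell/\varepsilon)^{1/\nu}$. For small $\varepsilon$, we have $m_k\le2(A\ell/\varepsilon)^{1/\nu}$ and $b_k\le C\ell$, with $C$ independent of $A$. Thus $N_\varepsilon\le2C\ell(A\ell/\varepsilon)^{1/\nu}$ except with probability $O(1/A)$. □

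## 6. Example problem classes

We verify Assumption 4.1 in three settings with iid observations.

**Example 6.1** (Statistical functionals on a finite set). Let $\mathcal X$ be finite, and let each $F_j(x)$ be asymptotically linear with a square-integrable influence function. Sample quantiles and conditional values-at-risk qualify under their usual regularity conditions. Suppose that for each $x\ne x^*$, the difference of the influence functions at $x$ and $x^*$ has variance $\sigma^2(x)>0$. Assumption 4.1 is then the multivariate CLT. □

**Example 6.2** (Random costs). Use sample means of $F(x,\xi)=r(x)+\langle\xi,\phi(x)\rangle$, where $\xi\in\mathbb R^d$ has finite covariance $\Sigma$. This includes linear, quadratic and mixed-integer programs with random objective coefficients. Take $\sigma(x)=\|\Sigma^{1/2}(\phi(x)-\phi(x^*))\|$. The process $\sqrt mZ_j/\sigma$ is a bounded linear image of the standardized batch mean of $\xi$, so Assumption 4.1 holds. □

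**Example 6.3** (Convex expected costs). Let $\mathcal X\subset\mathbb R^q$ be compact and convex. Use sample means of a cost $F(\cdot,\xi)$ that is convex and $\kappa(\xi)$-Lipschitz, with $\mathrm E\kappa^2<\infty$. Suppose that for some $a>0$,
$$\sigma^2(x):=\operatorname{Var}\big(F(x,\xi)-F(x^*,\xi)\big)\ge a^2\|x-x^*\|^2.$$

Extend $F(\cdot,\xi)$ to a convex $\kappa(\xi)$-Lipschitz function on $\mathbb R^q$. For unit vectors $u$, let $Q_{t,u}:=(F(x^*+tu,\xi)-F(x^*,\xi))/t$, extended continuously to $t=0$. These quotients are bounded by $\kappa$, are $\kappa$-Lipschitz in $u$, and are continuous and nondecreasing in $t$. For $s<t$,
$$\mathrm E(Q_{t,u}-Q_{s,u})^2\le2\,\mathrm E[\kappa(Q_{t,u}-Q_{s,u})].$$
Each direction thus needs $O(\epsilon^{-2})$ brackets of $L^2$ size $\epsilon$, and the whole class needs $O(\epsilon^{-q-1})$. The class is Donsker [21, Theorem 2.5.6], and so is the class of its multiples by scalars in $[0,1/a]$. The latter contains every $(F(x,\cdot)-F(x^*,\cdot))/\sigma(x)$, which gives Assumption 4.1.

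Suppose also that $F(\cdot,\xi)$ is almost surely $\lambda$-strongly convex on $\mathcal X$ and differentiable at $x^*$, with a square-integrable gradient. Strong convexity and first-order optimality give
$$\Gamma_1(x^*)\le\|\nabla F_1(x^*)-\mathrm E\nabla F_1(x^*)\|^2/(2\lambda).$$
Theorem 5.4 then applies with $\nu=1$. □

## 7. Concluding remarks and future research

For Gaussian batch objectives, and asymptotically under Assumption 4.1, batch duality gaps absorb both the noise level and the selection bias caused by optimizing.

The best multipliers remain open. For two batches, the smallest one giving level $1/2$ lies between $2+\sqrt2$ and $5$. The multiplier $64b$ establishes the optimal level but is conservative, and we do not know whether an absolute constant can replace it. We also do not claim that the logarithmic factors in Theorem 5.3 are sharp.

The assumption of a known feasible set matters. Consider a constraint $\langle a,x\rangle=0$ with $a\ne0$, observed in batch $j$ as $\langle a+\zeta_j,x\rangle=0$ with standard Gaussian $\zeta_j$. In dimension greater than $b$, almost surely some point satisfies all the batch constraints and violates the true one. An extension to stochastic constraints must therefore use more than agreement among a fixed number of batches.
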